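# A SHORT CONVERGENCE PROOF FOR THE SPLITTING-RELAXED PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang proved that his splitting-relaxed projection method for the split feasibility problem in real Hilbert spaces converges weakly to a solution, and that this solution is the strong limit of the projections of the iterates onto the solution set. The problem is assumed solvable, with constraints given by convex functions whose subdifferentials are nonempty and bounded on bounded sets. The line search must terminate, which it always does when the backtracking factor lies in $(0,1)$. We give a short, self-contained proof under the same hypotheses. One descent inequality controls both constraints, and one further estimate yields both convergence statements. No theorem on inverse strongly monotone operators, weak lower semicontinuity or Fejér monotone sequences is invoked.

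**Key Words and Phrases:** Split feasibility problem, relaxed projection, Tseng's splitting method, Fejér monotonicity, weak convergence.

**2010 Mathematics Subject Classification:** 47J25, 47J20, 65J15.

## 1. Introduction

Let $A:\mathcal H\to\mathcal K$ be a bounded linear operator between real Hilbert spaces, and let $C\subseteq\mathcal H$ and $Q\subseteq\mathcal K$ be closed and convex. The split feasibility problem (SFP) of Censor and Elfving [5] asks for a point of
$$S=\{x\in C: Ax\in Q\}. \tag{1.1}$$
We suppose throughout that $S\ne\emptyset$. The basic method for this problem is Byrne's CQ iteration [4],
$$x_{n+1}=P_C\big(x_n-\tau A^*(I-P_Q)Ax_n\big),\qquad 0<\tau<2/\|A\|^2,$$
which needs two exact projections and a bound on $\|A\|$.

When $C$ and $Q$ are level sets of convex functions, both needs can be removed. Following Fukushima [6], Yang [13] replaced the two sets by half-spaces $C_n\supseteq C$ and $Q_n\supseteq Q$. Qu and Xiu [8] then combined this relaxation with an extragradient step and a line search. Wang [12] used Tseng's correction [11] in place of the extragradient step (see also [14]). With $f_n=A^*(I-P_{Q_n})A$, his iteration is
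$$y_n=P_{C_n}\big(x_n-\tau_nf_n(x_n)\big),\qquad x_{n+1}=P_{C_n}\big(y_n-\tau_n(f_n(y_n)-f_n(x_n))\big).$$
For functions whose subdifferentials are nonempty and bounded on bounded sets, he proved that $(x_n)$ converges weakly to $\lim_nP_Sx_n$ [12, Theorem 3.4]. We reprove this theorem, shortening the argument in two main places.

The first concerns the constraint $Q$. The proof in [12] discards a nonnegative term from its descent inequality. It must then recover $(I-P_{Q_n})Ax_n\to0$ through a second chain of estimates. We keep the term, which supplies a point $v_n\in Q_n$ close to $Ay_n$, and insert $v_n$ directly into the inequality defining $Q_n$. Retaining such a residual is a known device for related line-search methods; see Gibali, Liu and Tang [7] and Shehu and Gibali [9]. The descent computation itself is of the kind used by Tseng [11] and by Solodov and Svaiter [10].

The second concerns the passage to the limit, which that device does not shorten. The customary route, taken in [12], has three parts: uniqueness of the weak cluster point, strong convergence of $(P_Sx_n)$, and identification of the two limits (see [2, Theorem 2.16] and [3, Fact 2.1]). Here all three follow from the single estimate (2.2). These facts are classical, and the expansion of the norm used for (2.2) is the one behind Opial's lemma and asymptotic centers (see [1]). Our contribution is the shorter derivation.

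## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. A weak cluster point is the weak limit of a subsequence. We take only two facts about Hilbert spaces for granted.

First, every bounded sequence has a weak cluster point, and hence converges weakly if it has only one. Second, the projection $P_D$ onto a nonempty closed convex set $D$ exists and satisfies
$$\langle a-P_Da,\;P_Da-d\rangle\ge0\qquad\text{for all } a \text{ and all } d\in D. \tag{2.1}$$

**Lemma 2.1.** *Both $P_D$ and $I-P_D$ are nonexpansive.*

*Proof.* Put $p=P_Da-P_Db$. Adding (2.1) for the pairs $(a,P_Db)$ and $(b,P_Da)$ gives $\langle a-b-p,p\rangle\ge0$. Hence $\|a-b\|^2\ge\|p\|^2+\|a-b-p\|^2$. □

A sequence $(x_n)$ is *Fejér monotone* with respect to $D$ if $\|x_n-d\|$ is nonincreasing in $n$ for each $d\in D$.

**Lemma 2.2.** *Let $(x_n)$ be Fejér monotone with respect to a nonempty closed convex set $D$. If $x'\in D$ is a weak cluster point of $(x_n)$, then $P_Dx_n\to x'$.*

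*Proof.* Put $p_n=P_Dx_n$. For $m\ge n$, the nearest-point property and Fejér monotonicity give
$$\|x_n-x'\|^2\ge\|x_n-p_n\|^2\ge\|x_m-p_n\|^2=\|x_m-x'\|^2+2\langle x_m-x',x'-p_n\rangle+\|x'-p_n\|^2 .$$
Fix $n$, and let $m\to\infty$ along a subsequence converging weakly to $x'$. The inner product tends to zero, and $\|x_m-x'\|$ converges because it is nonincreasing. Thus
$$\|p_n-x'\|^2\le\|x_n-x'\|^2-\lim_{m\to\infty}\|x_m-x'\|^2, \tag{2.2}$$
and the right side tends to zero as $n\to\infty$. □

## 3. Relaxed projection method

From now on
$$C=\{x\in\mathcal H:c(x)\le0\},\qquad Q=\{y\in\mathcal K:q(y)\le0\},$$
where $c:\mathcal H\to\mathbb R$ and $q:\mathcal K\to\mathbb R$ are convex. As in [12], their subdifferentials are assumed to be nonempty at every point and bounded on bounded sets.

Given $x_n$, choose $\xi_n\in\partial c(x_n)$ and $\zeta_n\in\partial q(Ax_n)$, and put
$$C_n=\{x\in\mathcal H:c(x_n)\le\langle\xi_n,x_n-x\rangle\}, \tag{3.1}$$
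$$Q_n=\{y\in\mathcal K:q(Ax_n)\le\langle\zeta_n,Ax_n-y\rangle\}. \tag{3.2}$$
These closed convex sets contain $C$ and $Q$, respectively, by the subgradient inequality. Let $f_n=A^*(I-P_{Q_n})A$.

**Algorithm 3.1** (Wang [12]). Fix $x_0\in\mathcal H$, $\sigma>0$, $\beta>0$ and $\theta\in(0,1)$.

*Step 1.* Let $\tau_n$ be the first of the numbers $\sigma,\sigma\beta,\sigma\beta^2,\dots$ for which the point $y_n=P_{C_n}(x_n-\tau_nf_n(x_n))$ satisfies
$$\tau_n\|f_n(x_n)-f_n(y_n)\|\le\sqrt{1-\theta}\,\|x_n-y_n\|. \tag{3.3}$$
Set
$$w_n=y_n-\tau_n\big(f_n(y_n)-f_n(x_n)\big),\qquad x_{n+1}=P_{C_n}w_n .$$

*Step 2.* Halt if $x_{n+1}=x_n$. Otherwise repeat Step 1 with $n+1$ in place of $n$.

**Remark 3.2.** There is a constant $\tau>0$ such that $\tau_n\ge\tau$ for all $n$. Indeed, every $f_n$ is $\|A\|^2$-Lipschitz by Lemma 2.1. If $\beta<1$, choose an integer $M\ge0$ with $\sigma\beta^M\|A\|^2\le\sqrt{1-\theta}$. The trial step $\sigma\beta^M$ passes (3.3) for every $n$, so each search terminates and $\tau=\sigma\beta^M$ will do. The statement in [12] also admits $\beta\ge1$. In that case a search need not terminate, but any step it produces is at least $\tau=\sigma$.

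**Remark 3.3.** If the algorithm halts, we repeat its last step forever with the same subgradients. The sequence is then constant from that index on. So the theorem below covers this case too, and shows that the final point lies in $S$.

**Theorem 3.4.** *Let $c$ and $q$ be as above, let $S\neq\emptyset$, and let $(x_n)$ be generated by Algorithm 3.1, which is always well defined if $\beta<1$. Then there is $x^*\in S$ such that $x_n\rightharpoonup x^*$ and $P_Sx_n\to x^*$.*

*Proof.* Fix $z\in S$ and put $v_n=P_{Q_n}Ay_n$. By the definition of $w_n$,
$$x_n-w_n=\big(x_n-\tau_nf_n(x_n)-y_n\big)+\tau_nA^*(Ay_n-v_n).$$
Take the inner product with $y_n-z$. Applying (2.1) first with $z\in C_n$ and then with $Az\in Q_n$, we obtain
$$\langle x_n-w_n,y_n-z\rangle\ge\tau_n\langle Ay_n-v_n,Ay_n-Az\rangle\ge\tau\|Ay_n-v_n\|^2 .$$
Also, (3.3) says that $\|w_n-y_n\|^2\le(1-\theta)\|x_n-y_n\|^2$. Since $P_{C_n}$ is nonexpansive and fixes $z$, expanding $\|w_n-z\|^2$ and $\|x_n-z\|^2$ about $y_n$ gives
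$$\begin{aligned}
\|x_{n+1}-z\|^2&\le\|w_n-z\|^2\\
&=\|x_n-z\|^2-\|x_n-y_n\|^2+\|w_n-y_n\|^2-2\langle x_n-w_n,y_n-z\rangle\\
&\le\|x_n-z\|^2-\theta\|x_n-y_n\|^2-2\tau\|Ay_n-v_n\|^2 .
\end{aligned}\tag{3.4}$$
Thus $(x_n)$ is Fejér monotone with respect to $S$. In particular it is bounded, and by hypothesis so are $(\xi_n)$ and $(\zeta_n)$. Summing (3.4) shows that $x_n-y_n\to0$ and $Ay_n-v_n\to0$, whence also $Ax_n-v_n\to0$.

Now let $x_{n_k}\rightharpoonup x'$, and pick $\xi\in\partial c(x')$ and $\zeta\in\partial q(Ax')$. Add the subgradient inequalities for $\xi$ and $\zeta$ to the inequalities expressing $y_n\in C_n$ and $v_n\in Q_n$, respectively:
$$\begin{aligned}
c(x')&\le\langle\xi,x'-x_n\rangle+\langle\xi_n,x_n-y_n\rangle,\\
q(Ax')&\le\langle A^*\zeta,x'-x_n\rangle+\langle\zeta_n,Ax_n-v_n\rangle .
\end{aligned}\tag{3.5}$$
Both right sides tend to zero along $n=n_k$, so $x'\in S$. Lemma 2.2 now gives $P_Sx_n\to x'$. Hence the bounded sequence $(x_n)$ has exactly one weak cluster point, namely $x^*=\lim_nP_Sx_n\in S$, and therefore $x_n\rightharpoonup x^*$. □

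**Remark 3.5.** Compared with the proof in [12], the estimates following (3.9) there, which lead to $f_n(x_n)\to0$ and then to $(I-P_{Q_n})Ax_n\to0$, are no longer needed. Neither is the inverse strong monotonicity of $f_n$. The two lines (3.5) treat $C$ and $Q$ alike and make no appeal to weak lower semicontinuity. Estimate (2.2) replaces both the cited theorem on Fejér monotone sequences and the separate identification of the limit. The step sizes enter only through (3.3) and $\inf_n\tau_n>0$, so the proof applies to any rule with these two properties.
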